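# Spurious Fisher Information in PDE-Constrained Inversion with Neural Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate can match a PDE solver in $L^2$ and still fail in gradient-based inversion. Fisher-informed neural operators respond by supervising derivatives along leading eigenvectors of the amortized Fisher matrix. We show that, as the forward error vanishes, the decisive quantity is the *trace* of that matrix. Consider uniformly smooth surrogates of a nonlinear simulator with finitely many nonredundant observations. Gradient descent reproduces the simulator's reconstructions if and only if the surrogates' Fisher traces converge to the simulator's. In infinite dimensions, derivative accuracy on finite-rank subspaces cannot ensure this, however fast the ranks grow. We classify all other limits: the surrogate acquires fictitious parameters, which act to first order as Tikhonov regularization.

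For Gaussian priors and sufficiently regular simulators, including two-dimensional Navier–Stokes flow, the squared Jacobian error equals the excess trace $S$ up to a multiple of the forward error $\varepsilon$. A penalty using no derivative labels therefore controls it. From a random start, whenever the simulator's iteration converges to a regular solution, the whole trajectory has error $O(\sqrt{S_++\varepsilon})$ in probability. The exponent is optimal. Finally, generic Fourier neural operators with point sensors create excess information proportional to the number of grid points.

## 1 Introduction

Which derivatives must a surrogate learn before it can replace a simulator in an inverse problem? The paper introducing Fisher-informed neural operators (FINO; Anonymous, 2027) poses this question and documents why it matters. On Navier–Stokes flow, two networks with nearly equal forward error give very different reconstructions. In the examples shown, the value-trained network fits the data best and recovers the parameter worst.

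FINO supervises the directions to which the observations are most sensitive. Its recovery theorem treats affine maps and contains a term, uncontrolled by training, for motion outside the supervised subspace. Its loss is also an average over the prior, whereas inversion follows a particular trajectory.

We address both gaps for nonlinear maps. Under uniform smoothness, an accurate surrogate cannot lack sensitivity that the simulator has. It can, however, have additional sensitivity in directions that the prior barely excites. Gradient descent uses those directions to explain the data. One scalar measures this *spurious Fisher information*.

**Contributions.**

- For Gaussian priors and regular simulators, we identify squared Jacobian error with spurious information, up to forward error. This gives a guarantee for training without derivative labels (Theorem 1, Corollary 1).
- For uniformly smooth surrogates with vanishing forward error, we classify all limits of gradient descent. When the observations are nonredundant, inversion is consistent exactly when spurious information vanishes (Theorems 2 and 3).
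- In the Gaussian setting, we convert prior-averaged errors into a bound on the entire trajectory from a random start to a regular solution, with optimal exponent (Theorem 4).
- We verify the simulator assumptions for Navier–Stokes flow and locate a source of spurious information in Fourier neural operators (Proposition 1, Theorem 5).

## 2 Preliminaries

### 2.1 Observation model and gradient descent

Parameters lie in a separable real Hilbert space $\mathcal H$, whose inner product is the one used by the optimizer. Let $G:\mathcal H\to\mathbb R^k$ be the simulator's noise-whitened observation map, and let $F$ be that of a surrogate. Write $J,J_F$ for their Jacobians and $\Gamma=JJ^*$, $\Gamma_F=J_FJ_F^*$ for the $k\times k$ Gram matrices.

Given data $y$, a start $a_0$ and a step size $\eta>0$, gradient descent on the negative log-likelihood is

$$a^F_{t+1}=a^F_t-\eta\,J_F(a^F_t)^*\big(F(a^F_t)-y\big).\tag{1}$$

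We write $a_t=a_t^G$. The limit of (1), when it exists, is the *reconstruction*. A point $a$ is *regular* if $\|I-\eta\Gamma(a)\|_{\rm op}<1$. A regular limit of the simulator's iteration solves $G(a)=y$. The observations are *nonredundant* if $\Gamma$ is invertible on a dense set.

### 2.2 Error metrics and Fisher information

Expectations are over a prior $\mu$ with full support. The amortized Fisher matrices are $\bar H=\mathbb E J^*J$ and $\bar H_F=\mathbb E J_F^*J_F$. Let $P_V$ be the orthogonal projector onto a finite-dimensional subspace $V$. Define the forward, Jacobian and supervised errors by

$$\varepsilon^2=\mathbb E|F-G|^2,\qquad \delta^2=\mathbb E\|J_F-J\|_{\rm HS}^2,\qquad \varepsilon_V^2=\mathbb E\|(J_F-J)P_V\|_{\rm HS}^2 .$$

The **spurious Fisher information** is

$$S=\operatorname{tr}\bar H_F-\operatorname{tr}\bar H,\qquad S_+=\max(S,0).$$

Fix a nondecreasing function $L$ with $\mathbb E L(\|a\|)^2<\infty$. A $C^1$ map is *$L$-smooth* if, on each ball $\|a\|\le R$, its value, its Jacobian and the Lipschitz constant of its Jacobian are bounded by $L(R)$. Jacobians are measured in Hilbert–Schmidt norm.

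## 3 Fisher-trace supervision

### 3.1 Jacobian error from one scalar

**Assumption A.** The prior is $\mathcal N(0,Q)$, the simulator is $C^2$ and $L$-smooth, and

$$M^2:=\operatorname{tr}(Q^{-1}\bar H)+\sum_{i=1}^k\mathbb E\|D^2G_i\|_{\rm HS}^2<\infty .$$

**Theorem 1 (Jacobian error and spurious information).** *Under Assumption A, every $C^1$ surrogate with $F,J_F\in L^2(\mu)$ satisfies*

$$\big|\mathbb E\operatorname{tr}(JJ_F^*)-\operatorname{tr}\bar H\big|\le M\varepsilon,\qquad |\delta^2-S|\le 2M\varepsilon.\tag{2}$$

The constant does not depend on the surrogate. To interpret the first bound, take one step of (1) with an independent standard normal residual. To first order in $\eta$, the surrogate predicts a mean misfit reduction of $\eta\operatorname{tr}\bar H_F$. For the same residual and displacement, the simulator delivers $\eta(\operatorname{tr}\bar H\pm M\varepsilon)$. Thus only a fraction of about $\operatorname{tr}\bar H/\operatorname{tr}\bar H_F$ of the reported progress is real.

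### 3.2 Training objective

For $\tau>0$, consider

$$\mathcal J_\tau(F)=\mathbb E|F-G|^2+\tau\,\mathbb E\|J_F^*z\|^2,\qquad z\sim\mathcal N(0,I_k).\tag{3}$$

The penalty equals $\tau\operatorname{tr}\bar H_F$. It requires prior samples and vector–Jacobian products of the network, but no simulator derivative.

**Corollary 1 (Training without derivative labels).** *Let $F,F^\circ$ be as in Theorem 1, with $\mathcal J_\tau(F)\le\mathcal J_\tau(F^\circ)+\omega$. Then*

$$(\varepsilon-\tau M)^2+\tau\delta^2\le(\varepsilon^\circ+\tau M)^2+\tau(\delta^\circ)^2+\omega .$$

*In particular, if $\varepsilon^\circ\le\tau$, $(\delta^\circ)^2\le\tau$ and $\omega\le\tau^2$, then $\varepsilon$, $\delta^2$ and $|S|$ are $O(\tau)$.*

Here $F^\circ$ can be a network trained on complete Jacobians, and $\omega$ accounts for sampling and optimization error.

Fisher labels do give a guarantee once the trace is controlled. For any prior,

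$$\delta^2\le 2S+4\varepsilon_V\sqrt{\operatorname{tr}\bar H}+4\operatorname{tr}\big((I-P_V)\bar H\big),\tag{4}$$

and the leading Fisher eigenvectors minimize the last term. Appendix A proves these statements.

## 4 Theory: recovery and spurious information

We first determine what an accurate surrogate can do under inversion. We then characterize when it behaves like the simulator, and finally bound the discrepancy. Sections 4.1 and 4.2 do not require a Gaussian prior.

### 4.1 All limits of surrogate inversion

An *extension* of $G$ is an $L$-smooth map $\widehat G:\mathcal H\oplus\mathcal H'\to\mathbb R^k$ with $\widehat G(a,0)=G(a)$, where $\mathcal H'$ is a separable Hilbert space of fictitious parameters. Its *defect* is

$$\Lambda(a)=D_s\widehat G(a,0)\,D_s\widehat G(a,0)^*\succeq0 .$$

Let $(b_t,s_t)$ denote gradient descent for $\widehat G$ started at $(a_0,0)$. A sequence $F_j$ *generates* $\widehat G$ if $\Gamma_{F_j}\to\Gamma+\Lambda$ pointwise and, for all $a_0,y,\eta,t$,

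$$a_t^{F_j}\rightharpoonup b_t,\qquad \|a_t^{F_j}-b_t\|\to\|s_t\|,\qquad F_j(a_t^{F_j})\to\widehat G(b_t,s_t).\tag{5}$$

**Theorem 2 (Classification).** *Let $G$ and $F_j$ be $L$-smooth, with $\varepsilon(F_j)\to0$.*

**(i) Fixed directions.** *For every finite-dimensional $V$, $\varepsilon_V(F_j)\to0$.*

**(ii) Limits.** *Some subsequence generates an extension. Along it, $S(F_j)\to\mathbb E\operatorname{tr}\Lambda$.*

**(iii) Implicit regularization.** *Suppose $\Gamma(a_0)$ is invertible, $\eta$ is sufficiently small, and $y$ is sufficiently close to $G(a_0)$. Along that subsequence, the reconstructions eventually exist, have zero surrogate residual, and converge weakly to*

$$a_0+J^*(\Gamma+\Lambda)^{-1}\big(y-G(a_0)\big)+O\big(|y-G(a_0)|^2\big),\tag{6}$$

*where $J,\Gamma,\Lambda$ are evaluated at $a_0$.*

**(iv) Converse.** *Let $\dim\mathcal H=\infty$, and choose any finite-dimensional subspaces $V_j$. Every extension is generated by some $L$-smooth sequence for which $\varepsilon+\varepsilon_{V_j}$ tends to zero as fast as desired.*

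Formula (6) is a Tikhonov estimate: the surrogate behaves as if the sensors carried noise of covariance $\Lambda$. Part (i) shows that derivatives in fixed Fisher directions are eventually learned from values alone. Part (iv) shows that supervising them, even at growing rank, excludes no limiting behavior.

Full-field labels do not change this conclusion. Suppose $\mu$ has a second moment. Add $\langle a,e_j\rangle\psi$ to the solution operator, where $\psi$ is a field visible to the sensors and the $e_j\perp V_j$ are orthonormal. All labels on $V_j$ are matched exactly and the forward error vanishes, but $S$ has a positive limit.

### 4.2 A necessary and sufficient condition

**Theorem 3 (Trace criterion).** *Let $G$ and $F_j$ be $L$-smooth, with $\varepsilon(F_j)\to0$ and nonredundant observations. The following are equivalent.*

**(a)** *$\operatorname{tr}\bar H_{F_j}\to\operatorname{tr}\bar H$.*

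**(b)** *For all $a_0,y,\eta,t$, we have $\|a_t^{F_j}-a_t\|\to0$. If $a_t$ tends to a regular point, the surrogate reconstructions eventually exist and the convergence is uniform over $0\le t\le\infty$.*

**(c)** *Whenever $\Gamma(a_0)$ is invertible, $\eta$ is sufficiently small and $y$ is sufficiently close to $G(a_0)$, the surrogate reconstructions converge weakly to the simulator's.*

Convergence of one number therefore gives consistency for every data set and every start, with no subspace alignment assumption. If it fails, even weak recovery of small perturbations fails. Appendices B–D prove Theorems 2 and 3.

### 4.3 Recovery error

Let $\mathcal K=Q^{1/2}\mathcal H$ be the Cameron–Martin space.

**Assumption B.** Each gradient $\nabla G_i$ is a $C^1$ map from $\mathcal H$ into $\mathcal K$.

**Theorem 4 (From averaged errors to the whole trajectory).** *Suppose Assumptions A and B hold. Let $a_0\sim\mu$, and let $y$ be independent of $a_0$ with a Lebesgue density. Let $\Omega$ be the event that $a_t$ converges to a regular point.*

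*For almost every $\eta>0$ and every $p>0$, there are $C,\theta_0>0$ such that every $L$-smooth $F$ with $\theta:=\sqrt{S_++\varepsilon}\le\theta_0$ satisfies*

$$\mathbb P\Big(\Omega\cap\Big\{\sup_{t\ge0}\|a_t^F-a_t\|>C\theta\Big\}\Big)\le p.\tag{7}$$

*The exponent is optimal if $\dim\mathcal H=\infty$ and $\bar H\ne0$. For any finite-dimensional $V$, there is a uniformly smooth family with $S\le0$ and $\varepsilon+\varepsilon_V=O(h)$ whose first iterate has error of exact order $\sqrt h$ in probability as $h\to0$.*

With Corollary 1, this shows that an $L$-smooth network trained by (3) reproduces the simulator's maximum-likelihood reconstruction on $\Omega$ to order $\sqrt\tau$ in probability. The bound is in the full norm of $\mathcal H$, so it includes motion outside any Fisher subspace. Appendix E gives the proof.

## 5 Navier–Stokes flow and Fourier neural operators

### 5.1 The simulator

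**Proposition 1.** *Consider Navier–Stokes flow on the two-dimensional torus with positive viscosity and smooth mean-zero forcing. Let $a$ be the mean-zero initial vorticity in $L^2$. Observe the vorticity at $k$ distinct points at a time $T>0$, and let $Q$ be a positive multiple of $(\ell^2-\Delta)^{-\alpha}$ with $1<\alpha\le3$. Then Assumptions A and B hold with $L(R)=C\exp(CR^{3/2})$, and $\Gamma$ is invertible everywhere.*

This covers the continuum version of the FINO benchmark, which has $\alpha=2.5$. Appendix F gives the proof.

### 5.2 The surrogate

Take uniform periodic grids of $n$ points containing the sensors $x_1,\dots,x_k$, with $\|a\|^2=n^{-1}\sum_xa(x)^2$. A Fourier neural operator (FNO; Li et al., 2021) composes layers

$$v\mapsto\sigma\big(Wv+K*v+b\big),$$

omitting $\sigma$ in the last one. Here $K$ is a trigonometric polynomial and convolution uses the normalized sum. We take $\sigma$ nonconstant and real analytic, with bounded first and second derivatives, as for GELU or tanh. Let $F_i$ be the output at $x_i$.

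Fix a continuous start $a_0$. Freeze the convolution terms at their continuum values for $a_0$, and let $\phi_i(s)$ be the output at $x_i$ when the input there is $s$. Put $c_i=\phi_i'(a_0(x_i))$.

**Theorem 5 (Spurious information in FNOs).**

**(i) Growth.** *For fixed weights and any depth, $\Gamma_F(a_0)/n\to\operatorname{diag}(c_i^2)$. All $c_i$ are nonzero for almost all weights. This remains true almost surely after finitely many gradient steps on prescribed real-analytic losses, provided the initialization has a density and each step size avoids a finite set.*

**(ii) Collapse.** *Suppose $y_i=\phi_i(s_i)$, where $\phi_i'$ has no zero on the closed interval between $a_0(x_i)$ and $s_i$. There is $\eta_0>0$ such that, for large $n$ and $0<\eta\le\eta_0/n$,*

$$F(a_t^F)\to y\qquad\text{and}\qquad\sup_t\|a_t^F-a_0\|=O(n^{-1/2}).$$

**(iii) Trained networks.** *Consider one Fourier layer, with multipliers $R_\xi$, followed by any smooth pointwise decoder. Suppose all training inputs and derivative directions lie in the span $V$ of a symmetric set of $m$ retained Fourier modes. At any stationary point of a value-and-derivative loss with positive weight decay on $|W|^2+\sum_\xi|R_\xi|^2$,*

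$$\Big|\frac{1+m}{\sqrt{n-m}}\sqrt{\operatorname{tr}\big((I-P_V)\bar H_F\big)}-\kappa_V\Big|\le\sqrt m\,\varepsilon_V,\qquad \kappa_V^2:=\mathbb E\sum_i(P_V\nabla G_i)(x_i)^2.\tag{8}$$

In part (ii), the optimizer fits the data by editing the sensor pixels and returns its initial guess in the limit. Forward accuracy plays no role.

Part (iii) shows that accurate supervised derivatives can *force* spurious information elsewhere. Suppose $m=o(n)$, $\sqrt m\,\varepsilon_V\to0$, $\operatorname{tr}((I-P_V)\bar H)\to0$ and $\kappa_V\to\kappa\in(0,\infty)$. Then

$$S=(1+o(1))\,\kappa^2\,\frac{n}{m^2}+o(1).$$

In this model, $S$ vanishes exactly when $m/\sqrt n\to\infty$, however fast the Fisher spectrum decays. Appendix G proves Theorem 5.

**Comparison with the reported experiments.** In Figures 8 and 9 of Anonymous (2027), the squared initial gradient norm of the value-trained FNO is about 2.1 and 2.8 times the simulator's. For FINO the ratios are about 1.03 and 1.19. The Darcy experiment optimizes only 64 coefficients and shows no gain from FINO. In a fixed finite dimension, Theorem 2(i) forces $\Lambda=0$. These observations are consistent with our results, although they do not test them.

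## 6 Related Work

Sobolev training (Czarnecki et al., 2017) and derivative-informed operators (O'Leary-Roseberry et al., 2023) fit simulator derivatives. Luo et al. (2025) bound approximation errors for reduced-basis versions. FINO is the closest work, and its arXiv version adds a local nonlinear bound within the retained Fisher coordinates. Gai et al. (2026) analyze Landweber iteration under forward and prior-weighted derivative error bounds on a ball. Behroozi et al. (2026) assume uniform value and sensitivity errors. These inversion results are sufficient conditions that take derivative accuracy as a hypothesis. We know of no earlier necessary and sufficient condition or classification of limits.

Several ingredients are classical. Upgrading weak convergence by convergence of norms is the Radon–Riesz property, and $\Lambda$ is an analogue of a defect measure (Gérard, 1991). Objective (3) is a Jacobian penalty in the tradition of Drucker & LeCun (1992). Its analysis combines integration by parts, as in score matching (Hyvärinen, 2005), with a Tikhonov source condition (Engl et al., 1996). The preprint arXiv:2612.46102 also aims at derivative-informed learning without derivative data, and we claim no priority for that goal.

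Related mechanisms occur elsewhere in learning. Uninformative features induce ridge regularization (Kobak et al., 2020), and networks can have large gradients off the data subspace (Melamed et al., 2023). Graph-Laplacian methods fit isolated labels with spikes (Nadler et al., 2009). The null-set argument in Theorem 5(i) follows the approach of Lee et al. (2016).

## 7 Discussion and conclusion

For accurate, uniformly smooth surrogates with nonredundant observations, inversion is inconsistent exactly when the surrogates retain more Fisher information than the simulator. This suggests reporting the ratio of Fisher traces alongside forward error, and controlling the trace during training.

**Limitations.** Theorems 2–4 require a common smoothness bound. They compare a surrogate with the simulator's optimizer, not with the true parameter. Theorem 4 uses a random start, and its constants are not explicit. Derivative labels may still help substantially at finite forward error. Theorem 5(iii) concerns one Fourier layer and band-limited training data. We report no new experiments.

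## A Proof of Theorem 1 and its consequences

Use coordinates $a_l$ in an eigenbasis of $Q$, with eigenvalues $q_l$. For one component, put $g=G_i$, $e=F_i-G_i$ and

$$A_Ng=\sum_{l\le N}\Big(\frac{a_l}{q_l}\partial_lg-\partial_l^2g\Big).$$

For almost every value of the other coordinates, $e$ and $\partial_lg$ belong to the Gaussian Sobolev space $W^{1,2}$ in $a_1,\dots,a_N$. Integration by parts and the isometry for the Gaussian divergence (Bogachev, 1998, Chapter 5) give

$$\mathbb E\sum_{l\le N}\partial_le\,\partial_lg=\mathbb E[eA_Ng],\qquad \mathbb E(A_Ng)^2=\sum_{l\le N}\frac{\mathbb E(\partial_lg)^2}{q_l}+\sum_{l,l'\le N}\mathbb E(\partial_l\partial_{l'}g)^2 .$$

Sum over components, apply Cauchy–Schwarz, and let $N\to\infty$. This gives $|\mathbb E\langle J_F-J,J\rangle_{\rm HS}|\le M\varepsilon$, which is the first bound in (2). The second follows from

$$\delta^2=S-2\,\mathbb E\langle J_F-J,J\rangle_{\rm HS}.\tag{9}$$

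The hypothesis of Corollary 1 reads $\varepsilon^2+\tau S\le(\varepsilon^\circ)^2+\tau S^\circ+\omega$. Insert $S\ge\delta^2-2M\varepsilon$ and $S^\circ\le(\delta^\circ)^2+2M\varepsilon^\circ$, and add $\tau^2M^2$ to both sides.

For (4), split the inner product in (9) along $V$ and $V^\perp$. With $u=\operatorname{tr}((I-P_V)\bar H)$, we get $\delta^2\le S+2\varepsilon_V\sqrt{\operatorname{tr}\bar H}+2\delta\sqrt u$. Now use $2\delta\sqrt u\le\delta^2/2+2u$. ∎

## B Local convergence

**Lemma 1.** *Suppose $J_F$ and its Lipschitz constant are bounded by $L_0$ on the unit ball around $a_0$, and $\|I-\eta\Gamma_F(a_0)\|_{\rm op}\le q_0<1$. Put $r_t=F(a^F_t)-y$ and $q=(1+q_0)/2$. There are $\rho,C>0$, depending only on $L_0,\eta,q_0$, such that $|r_0|\le\rho$ implies*

$$|r_t|\le q^t|r_0|,\qquad\|a^F_{t+1}-a^F_t\|\le Cq^t|r_0|,\qquad\big\|a^F_\infty-a_0+(J_F^*\Gamma_F^{-1})(a_0)\,r_0\big\|\le C|r_0|^2 .$$

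*Proof.* Each step has length at most $\eta L_0|r_t|$, and Taylor's formula gives

$$r_{t+1}=(I-\eta\Gamma_F(a_0))r_t+O\big((\|a_t^F-a_0\|+|r_t|)\,|r_t|\big).$$

For small $\rho$, the first two bounds follow by induction. Summing the display gives $\eta\Gamma_F(a_0)\sum_tr_t=r_0+O(|r_0|^2)$. Summing (1) gives $a_\infty^F-a_0=-\eta J_F(a_0)^*\sum_tr_t+O(|r_0|^2)$. Combine these using $\eta\Gamma_F(a_0)\succeq(1-q_0)I$. ∎

## C Proof of Theorem 2

**Part (i).** The errors $e_j=F_j-G$ are equi-Lipschitz on balls, and every ball has positive measure. Hence $\varepsilon(F_j)\to0$ implies $e_j\to0$ pointwise. For a unit vector $v$ and $0<h\le1$,

$$|De_j(a)v|\le\frac{|e_j(a+hv)|+|e_j(a)|}{h}+hL(\|a\|+1).$$

Thus $\nabla F_{j,i}(a)\rightharpoonup\nabla G_i(a)$ for every $a$. Dominated convergence gives (i).

**Part (ii).** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Bounded sequences in $\mathcal H$, with inner product $\lim_{\mathcal U}\langle x_j,x_j'\rangle$ and null sequences removed, form a Hilbert space (Heinrich, 1980). It contains $\mathcal H$ as the constant sequences. The orthogonal projection onto $\mathcal H$ is the weak limit along $\mathcal U$.

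Define $\widehat G([x_j])=\lim_{\mathcal U}F_j(x_j)$. The uniform Lipschitz and Taylor bounds pass to the limit. So $\widehat G$ is well defined and $L$-smooth, equals $G$ on $\mathcal H$, and satisfies

$$\nabla\widehat G_i([x_j])=[\nabla F_{j,i}(x_j)].$$

Restrict it to the smallest closed subspace that contains $\mathcal H$ and is preserved by the maps $\nabla\widehat G_i$. This subspace is separable, because it is obtained by countably many rounds of taking continuous images and closed spans. Write it as $\mathcal H\oplus\mathcal H'$.

Induction in (1) shows that $[a_t^{F_j}]=(b_t,s_t)$. Also, the Gram matrix of $\widehat G$ at $(a,0)$ is $\Gamma(a)+\Lambda(a)$. All the required limits therefore hold along $\mathcal U$.

Choose countable dense sets of points, data, step sizes and test vectors. A diagonal subsequence realizes the resulting countably many scalar limits. For each $t$, the quantities involved are locally bounded and equicontinuous in these variables, so the limits hold everywhere. Dominated convergence gives $S(F_j)\to\mathbb E\operatorname{tr}\Lambda$.

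**Part (iii).** Take $\eta<L(\|a_0\|+1)^{-2}$. For large $j$, we have $\tfrac12\Gamma(a_0)\preceq\Gamma_{F_j}(a_0)\preceq\eta^{-1}I$, so Lemma 1 applies with uniform constants. Uniform geometric convergence in $t$ allows us to let $t\to\infty$ in (5). Taking weak limits in the last bound of the lemma gives (6).

**Part (iv).** Let $\Pi_N$ project onto the first $N$ vectors of an orthonormal basis of $\mathcal H$. Choose $N_j\to\infty$ and isometries $U_j^*:\mathcal H'\to\mathcal H$ with range orthogonal to $V_j$ and to $\Pi_{N_j}\mathcal H$. Define

$$\iota_ja=\big((I-U_j^*U_j)a,\;U_ja\big),\qquad F_j=\widehat G\circ\iota_j .$$

Since $\iota_j$ is an isometry, $F_j$ is $L$-smooth. Moreover, $\iota_jv=(v,0)$ for $v\in V_j$, and $\|\iota_ja-(a,0)\|\le\sqrt2\,\|(I-\Pi_{N_j})a\|$. The pointwise forward and supervised errors are thus at most

$$L(\|a\|)\min\big\{2,\sqrt2\,\|(I-\Pi_{N_j})a\|\big\}.$$

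By dominated convergence, taking $N_j$ large makes their $L^2$ norms as small as desired.

The sequence $\iota_ja_t^{F_j}$ follows gradient descent for $\widehat G$, with gradients multiplied by $\iota_j\iota_j^*=(I-U_j^*U_j)\oplus I$. This projector tends strongly to the identity. Hence the Gram matrices converge and, by induction, $\iota_ja_t^{F_j}\to(b_t,s_t)$. Therefore $a_t^{F_j}=b_t+U_j^*s_t+o(1)$. Since $U_j^*s_t\rightharpoonup0$ and $\|U_j^*s_t\|=\|s_t\|$, (5) follows. ∎

## D Proof of Theorem 3

Every subsequence has a further subsequence that generates an extension, so it suffices to argue along such a sequence. The defect $\Lambda$ is continuous and positive semidefinite. Since $\mu$ has full support, (a) is equivalent to $\Lambda\equiv0$.

**(a) ⇒ (b).** If $\Lambda\equiv0$, then $D_s\widehat G(a,0)=0$ for every $a$. Hence $s_t=0$ and $b_t=a_t$, and (5) gives strong convergence for each $t$.

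Suppose $a_t$ tends to a regular point, and fix a large $T$. The residuals and Gram matrices at $a_T^{F_j}$ converge to those at $a_T$. By Lemma 1, both iterations converge, and their remaining path lengths are at most $C|G(a_T)-y|+o(1)$, with $C$ independent of $T$. Let $j\to\infty$ and then $T\to\infty$.

**(b) ⇒ (c).** For small $\eta$ and nearby $y$, Lemma 1 shows that $a_t$ converges to a regular point.

**(c) ⇒ (a).** Compare (6) with Lemma 1 for $G$. At any $a_0$ where $\Gamma$ is invertible,

$$\big\|J^*\big[(\Gamma+\Lambda)^{-1}-\Gamma^{-1}\big]r\big\|\le C|r|^2$$

for all small $r$. The linear map on the left must vanish. Since $J^*$ is injective, $\Lambda(a_0)=0$. Such points are dense, so $\Lambda\equiv0$. ∎

## E Proof of Theorem 4

For fixed $y$, the iterates concentrate on the level set $\{G=y\}$, where a prior-averaged error gives no control. We avoid this by conditioning on the *residual* at a late time. The rest of the trajectory is then a uniformly small Cameron–Martin shift.

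We use the Ramer–Kusuoka theorem (Üstünel & Zakai, 2000, Chapter 3) in the following form. Let $u:\mathcal H\to\mathcal K$ be $C^1$, and put $\Psi=I+u$. The restriction of $Du$ to $\mathcal K$ is Hilbert–Schmidt, with norm at most $\sqrt{\operatorname{tr}Q}\,\|Du\|_{\mathcal H\to\mathcal K}$.

- If $I+Du$ is injective almost everywhere, then $\Psi_\#\mu\ll\mu$.
- If $\sup\|u\|_{\mathcal K}+\sup\|Du\|_{\mathcal H\to\mathcal K}$ is below a constant $c_\mu$, then $\Psi$ is bijective and the density $\varrho$ of $\Psi_\#\mu$ satisfies
$$\log\varrho\circ\Psi=D^*u+\tfrac12\|u\|_{\mathcal K}^2-\log|{\det}_2(I+Du)|.$$

Here $D^*$ is the Gaussian divergence, for which $\mathbb E(D^*u)^2\le\mathbb E\|u\|_{\mathcal K}^2+\mathbb E\|Du\|_{\rm HS}^2$. In the second case, $\mathbb E(\log\varrho\circ\Psi)^2\le C$. Splitting according to whether $\varrho>e^x$ gives, for all Borel sets $A$ and all $x>0$,

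$$\mu(\Psi^{-1}A)\le Cx^{-2}+e^x\mu(A).\tag{10}$$

**Step 1: Finite times.** By Assumption B, the Hessian of the simulator's loss maps $\mathcal H$ boundedly into $\mathcal K$. It is therefore compact on $\mathcal H$ and has countable spectrum. By Fubini's theorem, for almost every $\eta$, the derivative of the step map is injective for $(\mu\otimes\mathrm{Leb})$-almost every $(a,y)$.

Fix such an $\eta$. By induction, the law of $(a_t,y)$ is absolutely continuous with respect to $\mu\otimes\mathrm{Leb}$. The same holds for $(a_t,r_t)$, where $r_t=G(a_t)-y$.

**Step 2: Late times.** Around any regular point $b$, choose a ball $B(b,3\rho)$ on which $\|I-\eta\Gamma\|_{\rm op}\le q_0<1$. Shrink it so that the $\nabla G_i$ and their derivatives are bounded there as maps into $\mathcal K$.

For $a\in B(b,2\rho)$ and small $r$, run the simulator's iteration from $a$ with data $G(a)-r$. Let $u_t(a,r)$ be its displacement after $t$ steps. By Lemma 1, the iterates stay in $B(b,3\rho)$, $|r_t|\le q^t|r|$, and $\|u_t\|_{\mathcal K}\le C|r|$.

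Let primes denote derivatives with respect to $a$ in a unit direction, with $r$ fixed. Then $\|a_0'\|=1$ and $r_0'=0$. Differentiating (1) and $r_{t+1}=r_t+G(a_{t+1})-G(a_t)$ gives

$$\|a'_{t+1}-a'_t\|_{\mathcal K}\le C\big(|r_t|\,\|a_t'\|+|r_t'|\big),\qquad |r'_{t+1}|\le q_0|r'_t|+C|r_t|\big(\|a'_t\|+\|a'_{t+1}\|\big).$$

Summing, we obtain, with $C$ independent of $T$,

$$\sum_{t<T}\|a'_{t+1}-a'_t\|_{\mathcal K}\le C|r|\max_{t\le T}\|a_t'\| .$$

For small $r$, the maximum is therefore at most 2, and $\|D_au_t\|_{\mathcal H\to\mathcal K}\le C|r|$ for all $t$.

Multiply $u_t$ by a smooth cutoff that equals one on $B(b,\rho)$ and is supported in $B(b,2\rho)$. There is then $\rho'>0$ such that (10) applies to these maps, uniformly over $t$ and $|r|\le\rho'$.

**Step 3: Errors along the trajectory.** By separability, countably many events of the form

$$E=\{\|a_0\|\le R,\ a_T\in B(b,\rho),\ |r_T|\le\rho'\}$$

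cover $\Omega$. Finitely many cover it up to probability $p/2$. It suffices to treat one of them with arbitrarily small exceptional probability. None of these choices depends on $F$.

Define

$$A_x=\{|F-G|>\varepsilon e^x\}\cup\{\|J_F-J\|_{\rm HS}>\delta e^x\},$$

so that $\mu(A_x)\le2e^{-2x}$. By Step 1, the probability that $a_t\in A_x$ for some $t\le T$ tends to zero as $x\to\infty$, uniformly in $F$.

After discarding an event of arbitrarily small probability, the density of $(a_T,r_T)$ is bounded. Integrate (10) over $|r|\le\rho'$. The probability that the remaining part of $E$ occurs and $a_{T+t}\in A_{x+t^{2/3}}$ for some $t\ge0$ is at most

$$C\sum_{t\ge0}\Big((x+t^{2/3})^{-2}+e^{-x-t^{2/3}}\Big).$$

This also tends to zero as $x\to\infty$.

We have $\varepsilon\le\theta^2$, and Theorem 1 gives $\delta\le C\theta$. Thus on $E$, outside an event of arbitrarily small probability, for all $t$,

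$$|(F-G)(a_t)|\le C\theta^2e^{t^{2/3}},\qquad\|(J_F-J)(a_t)\|_{\rm HS}\le C\theta e^{t^{2/3}}.\tag{11}$$

**Step 4: Stability.** If $\theta=0$, then $F=G$. Otherwise put $d_t=\|a_t^F-a_t\|$, $e_t=|(F-G)(a_t)|$ and $N=\lceil\log\theta/\log q\rceil$. Smoothness and (11) give $d_t\le C\theta$ for $t\le T$.

For $T\le t\le N$, (11) gives $\Gamma_F(a_t)-\Gamma(a_t)=o(1)$ as $\theta\to0$. Hence $\|I-\eta J_F(a_t)^*J_F(a_t)\|_{\rm op}\le1$. Expand the surrogate's step map around $a_t$ and compare it with the simulator's step. While $d_t\le\sqrt\theta$,

$$d_{t+1}\le\big(1+C(q^t+e_t+d_t)\big)d_t+C\big(q^t\theta e^{t^{2/3}}+e_t\big).$$

Now $\sum_{t\le N}e_t=o(\theta)$, $N\sqrt\theta=o(1)$ and $\sum_tq^te^{t^{2/3}}<\infty$. The discrete Grönwall inequality gives $d_t\le C\theta$ for $t\le N$, which also preserves the condition $d_t\le\sqrt\theta$.

At time $N$, both residuals are $O(\theta)$ and both Gram matrices satisfy Lemma 1 with uniform constants. Both iterations therefore converge, with remaining path lengths $O(\theta)$. This proves (7).

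**Optimality.** Fix a unit vector $w\in\mathbb R^k$. For $0<h<1/2$ and a unit vector $e\perp V$, set

$$F(a)=(1-h)G(a)+\sqrt{h\operatorname{tr}\bar H}\,\langle a,e\rangle\,w .$$

These maps share the smoothness bound $L(R)+C(1+R)$. Along an orthonormal sequence of choices of $e$, we have $\mathbb E\langle a,e\rangle^2\to0$ and $S\to-(h-h^2)\operatorname{tr}\bar H$. Choose $e$ with $\mathbb E\langle a,e\rangle^2\le h$ and $S\le0$. Then $\varepsilon+\varepsilon_V=O(h)$, whereas

$$\|a_1^F-a_1\|=\eta\sqrt{h\operatorname{tr}\bar H}\,|\langle w,r_0\rangle|+O_{\mathbb P}(h).$$

Since $y$ has a density, $\langle w,r_0\rangle\ne0$ almost surely. ∎

## F Proof of Proposition 1

Let $\omega$ be the vorticity, $\nu$ the viscosity, and $v=B\omega$ the velocity given by the Biot–Savart operator. Let $\mathbf P$ be the projector onto mean-zero divergence-free fields. Write $K$ for any bound of the form $C\exp(C\|a\|^{3/2})$. By Fernique's theorem, all moments of $K$ are finite.

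We use the standard two-dimensional theory (Kuksin & Shirikyan, 2012, Chapter 2). The enstrophy estimate is

$$\sup_{t\le T}\|\omega\|_2^2+\nu\int_0^T\|\nabla\omega\|_2^2\,dt\le C(1+\|a\|)^2 .$$

On $[T/4,T]$, every Sobolev norm of $v$ is bounded by a polynomial in $\|a\|$. By the implicit function theorem, the solution depends smoothly on $a$ in these norms.

**Linearized flow.** The linearization solves $\partial_tw+\mathbf P\operatorname{div}(v\otimes w+w\otimes v)=\nu\Delta w$. The inequality $\|w\|_3\le C\|w\|_2^{2/3}\|\nabla w\|_2^{1/3}$ gives

$$\frac{d}{dt}\|w\|_2^2+\nu\|\nabla w\|_2^2\le C\|\omega\|_3^{3/2}\|w\|_2^2,\qquad\int_0^T\|\omega\|_3^{3/2}dt\le C(1+\|a\|)^{3/2}.$$

The propagator is thus bounded by $K$ from $L^2$ to $L^\infty_tL^2\cap L^2_tH^1$. On $[T/4,T]$, higher energy estimates, interpolated against this bound, cost only polynomial factors. There the propagator is bounded by $K$ on each $H^l$, and from $L^2$ to $H^l$ over intervals of length $T/4$.

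**Gradient.** Define the adjoint state for sensor $i$ by $DG_i(a)h=\langle z(t),w(t)\rangle$, where $w(0)=Bh$ and $z(t)$ is the observation composed with the propagator from $t$ to $T$. With $\mathsf Ez=\nabla z+\nabla z^\top$, it solves

$$-\partial_tz-\nu\Delta z=\mathbf P\big((\mathsf Ez)v\big).$$

By duality and the same energy estimate, $z$ is bounded by $K$ in $L^\infty_tL^2\cap L^2_tH^1$ on $[0,3T/4]$, and in $L^\infty_tH^{-4}$ on $[T/2,T]$.

Let $\zeta=\chi(t)z$, where $\chi$ is smooth, equals one on $[0,T/2]$, and vanishes from $3T/4$ on. Sobolev embedding and interpolation give

$$\|(\mathsf E\zeta)v\|_{H^1}\le C\|v\|_{H^1}\|\zeta\|_{H^{5/2}}\le C\|v\|_{H^1}\|\zeta\|_2^{1/6}\|\zeta\|_{H^3}^{5/6}.\tag{12}$$

The $H^2$ energy estimate and Young's inequality then yield

$$\sup_t\|\zeta\|_{H^2}^2+\nu\int\|\zeta\|_{H^3}^2\,dt\le C\int_0^{3T/4}\big(\|v\|_{H^1}^{12}\|z\|_2^2+\|z\|_{H^1}^2\big)dt\le K .$$

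Hence $\nabla G_i=B^*z(0)$ has $H^3$ norm at most $K$.

By (12), the coefficient $v\in L^\infty_tH^1$ enters the linear equation for $\zeta$ through a bounded bilinear map into $L^2_tH^1$. Both $v$ and the forcing $-\chi'z\in L^2_tH^1$ depend smoothly on $a$. Thus $\nabla G_i$ is smooth as a map into $H^3$. Since $H^3$ embeds in $\mathcal K=H^\alpha$, Assumption B holds and $\operatorname{tr}(Q^{-1}\bar H)<\infty$.

**Hessian.** Differentiating the equation twice gives

$$D^2G_i[h,\tilde h]=\int_0^T\langle\mathsf Ez,\,w\otimes\tilde w\rangle\,dt .$$

Bound the integrand by $C\|z\|_{H^1}\|w\|_4\|\tilde w\|_4$ before $T/2$, and by $C\|z\|_{H^{-4}}\|w\|_{H^5}\|\tilde w\|_{H^5}$ afterwards. The integral is at most $K\|Bh\|_2\|B\tilde h\|_2$.

The singular values of $B$ are $|\xi|^{-1}$, and $\sum_{\xi\in\mathbb Z^2\setminus\{0\}}|\xi|^{-4}<\infty$. Hölder's inequality for Schatten norms gives $\|D^2G_i\|_{\rm HS}\le K$. This proves $L$-smoothness and Assumption A.

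**Nonredundancy.** A nontrivial combination of distinct point evaluations is nonzero on mean-zero vorticities. Its adjoint state is therefore nonzero for $t$ near $T$. We have $\|\mathbf P((\mathsf Ez)v)\|_2\le C\|v\|_\infty\|z\|_{H^1}$ with $\|v\|_\infty\in L^2(0,T)$. Under this bound, a nonzero solution of a parabolic equation cannot vanish in finite time (Bardos & Tartar, 1973). Hence $B^*z(0)\neq0$, and $\Gamma$ is invertible. ∎

## G Proof of Theorem 5

**Part (i).** Write $F_i(a)=\Phi_i(a(x_i),z_i(a))$, where $z_i(a)$ lists the convolution terms at $x_i$. The function $\Phi_i$ has bounded first and second derivatives.

Each layer is Lipschitz in the normalized norm, uniformly in $n$. Convolution with a bounded kernel maps that norm to the maximum norm. Hence $\|Dz_i\|\le C$. With $c_i(a)=\partial_1\Phi_i(a(x_i),z_i(a))$, we obtain

$$\nabla F_i(a)=c_i(a)\,n\mathbf 1_{x_i}+O(1),\qquad J_F(a')J_F(a)^*=n\operatorname{diag}\big(c_i(a')c_i(a)\big)+O(\sqrt n).\tag{13}$$

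The Riemann sums $z_i(a_0)$ converge to their continuum values, which proves the limit.

Each $c_i$ is real analytic in the weights. It is not identically zero: set the kernels to zero, keep one path through the channels, and choose biases at which $\sigma'\ne0$. Its zero set is therefore null.

For an analytic loss $\ell$ and a step size $\gamma$, the function $\det(I-\gamma\nabla^2\ell)$ is analytic. It is nonzero at the origin for all but finitely many $\gamma$. For such $\gamma$, the training step is a local diffeomorphism off a null set, so it preserves absolute continuity of the law of the weights.

**Part (ii).** Let $I_i$ be the interval in the hypothesis. Choose $\gamma,c>0$ such that $|\phi_i'|\ge c$ within distance $2\gamma$ of $I_i$. Uniformly over $\|a-a_0\|\le2n^{-1/4}$,

$$F_i(a)=\phi_i(a(x_i))+o(1),\qquad c_i(a)=\phi_i'(a(x_i))+o(1).$$

Suppose that, up to time $t$, the iterates lie within $n^{-1/4}$ of $a_0$, the sensor values lie within $\gamma$ of $I_i$, and the residuals are at most $|r_0|$. For small $\eta_0$, the next step changes each sensor value by less than $\gamma$. Integrating (13) along that step gives

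$$r_{t+1}=\big(I-\eta n\operatorname{diag}(\beta_{t,i})\big)r_t+O(\eta\sqrt n\,|r_t|),\qquad c^2/2\le\beta_{t,i}\le C .$$

Thus $|r_{t+1}|\le(1-c^2\eta n/4)|r_t|$ and $\eta\sum_{t'\le t}|r_{t'}|=O(1/n)$. The path length so far is $O(n^{-1/2})$.

The same recursion gives $r_{t+1,i}=\vartheta r_{0,i}+O(n^{-1/2})$ for some $\vartheta\in[0,1]$. So $\phi_i(a^F_{t+1}(x_i))$ lies within $o(1)$ of $\phi_i(I_i)$. By strict monotonicity, $a^F_{t+1}(x_i)$ lies within $o(1)$ of $I_i$. This closes the induction and proves both claims.

**Part (iii).** Let $\Xi$ be the set of frequencies of $V$. The data loss does not depend on $R_\xi$ for $\xi\notin\Xi$. It is also unchanged when, for a real vector $u$, we replace $W$ by $W+u$ and each $R_\xi$ with $\xi\in\Xi$ by $R_\xi-u$. Stationarity of the weight decay along these variations gives

$$R_\xi=0\quad(\xi\notin\Xi),\qquad W=\sum_{\xi\in\Xi}R_\xi .$$

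Let $d_i=P_V(n\mathbf 1_{x_i})$. Then $\|d_i\|^2=m$ and $\|n\mathbf 1_{x_i}-d_i\|^2=n-m$.

At the point $x_i$, the linear part of the Fourier layer sends $d_i$ to $\sum_{\xi\in\Xi}(W+R_\xi)=(1+m)W$. It sends any $h\perp V$ to $Wh(x_i)$. Since the decoder is pointwise, at every input $a$,

$$DF_i(a)h=\frac{DF_i(a)d_i}{1+m}\,h(x_i)\qquad(h\perp V).$$

Consequently,

$$\operatorname{tr}\big((I-P_V)\bar H_F\big)=\frac{n-m}{(1+m)^2}\;\mathbb E\sum_i\big(DF_i(a)d_i\big)^2 .$$

Finally, $DG_i(a)d_i=(P_V\nabla G_i)(x_i)$ and $\mathbb E\sum_i\big((DF_i-DG_i)d_i\big)^2\le m\varepsilon_V^2$. The triangle inequality gives (8). ∎
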